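# When Does Sketching Amplify Privacy? A Sharp Momentum Threshold in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fed-DPRoC framework of Xia, Jahani-Nezhad and Bitar, a client adds Gaussian noise to its gradient, updates a momentum with coefficient $\beta$, and transmits a random sketch that keeps a fraction $q$ of the dimensions. The existing privacy analysis treats the last two steps as post-processing. We ask how much privacy they provide when the sketch is public and redrawn in every round. In high dimension and over many rounds, sketching amplifies privacy if and only if $\beta^2+q<1$. Below this threshold, the best standard sketch multiplies the Rényi privacy loss by exactly
$$\frac{q(1-\beta^2)}{(1-\beta\sqrt{1-q})^2}.$$
Every standard Johnson–Lindenstrauss (JL) transform, including Count-Sketch, is within a factor of two of this value, and the Gaussian transform is strictly suboptimal. The upper bounds are non-asymptotic, allow adaptive gradients, and combine with amplification by minibatch sampling.

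*Index Terms:* federated learning, differential privacy, sketching, momentum, privacy amplification

## I. Introduction

Clients in federated learning often process a gradient three times before sending it. They add noise for differential privacy (DP), average over time to help the federator resist Byzantine clients, and compress to save bandwidth. Fed-DPRoC [1] performs these steps in this order, and its instantiation RobAJoL compresses with a JL transform. Its privacy guarantee is that of the uncompressed method of [2], so a client that transmits $k$ numbers per round is charged for all $d$.

This looks wasteful. Without momentum, a fresh sketch exposes on average a fraction $k/d$ of a record's squared influence. With momentum, however, the unexposed part stays in the client's buffer, and later sketches measure it again together with the same noise. Later gradients also depend on earlier sketches, so they can reinforce exactly the part that has not yet been seen.

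Amplification by compression is known in other settings. It was shown for sparsification in [3], [4], for a hidden Gaussian sketch followed by noise in [5], and for noisy low-rank projections in [6]. The closest work, [7], combines sparsification with noise that is correlated across rounds. There the masks are hidden and act before the temporal filter, and neighboring inputs differ in one round. Hidden sampling before a filter is also the subject of [8]. None of these analyses covers a public sketch applied after the filter. For Gaussian mechanisms with a fixed linear filter, adaptive inputs cost nothing [9], although adaptivity matters for continual observation in general [10].

In this paper, we determine the privacy loss of sketched momentum up to a factor of two for every standard sketch, and exactly for the best one. The loss has a phase transition at $\beta^2+q=1$, caused entirely by adaptivity. Above it, the post-processing bound cannot be improved. Below it, the number of rounds $T$ in the guarantee of [1] can be replaced by $O(qT/(1-\beta))$. For the momentum and the strongest compression used in the experiments of [1], the limiting Rényi loss is at least 85 times smaller than post-processing suggests.

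We study privacy only and use none of the convergence claims of [1]. Those rest on the inequality $\|R^\top Rv-v\|\le\epsilon_{\rm JL}\|v\|$ for all $v$, which fails on the kernel of $R$.

## II. System Model and Preliminaries

**Notation.** For an orthogonal projector $P$, let $P^\perp=I-P$. We write $D_\alpha$ for the Rényi divergence of order $\alpha\ge1$, where $D_1$ is the Kullback–Leibler divergence. Throughout, $0<\beta<1$ and
$$M=\frac{1+\beta}{1-\beta},\qquad \varphi(x)=\frac{e^x-1}{x},\qquad\varphi(0)=1 .$$

### A. Problem Formulation

Fix an honest client. Up to the factor $1-\beta$, its momentum is
$$x_t=\beta x_{t-1}+g_t+n_t,\qquad x_0=0,\qquad t=1,\dots,T,$$
where the $n_t\sim\mathcal N(0,\sigma^2I_d)$ are independent. The client sends $R_tx_t$. The matrix $R_t$ is drawn independently from a fixed law once the model of round $t$ is fixed, and it is then made public. Let $P_t$ be the projector onto its row space.

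One adversary represents the federator and all other clients, so the aggregation rule and the number of Byzantine clients are arbitrary. Before $R_t$ is drawn, the adversary names the gradients $g_t,g_t'$ for two adjacent datasets, subject to $\|g_t-g_t'\|\le\Delta$. These may depend on its coins and on all earlier sketches and messages. Its *view* consists of the coins, sketches and messages. For a full batch of $\varrho$ gradients clipped to norm $C$, we have $\Delta=2C/\varrho$. Minibatches are treated in Theorem 2.

**Definition 1 (Leakage factor).** Let $\mathsf V,\mathsf V'$ be the laws of the view when the client uses $(g_t)$ and $(g_t')$, respectively. Define
$$\Gamma_\alpha=\sup_{\text{adversaries}}\frac{D_\alpha(\mathsf V\|\mathsf V')}{\alpha T\Delta^2/(2\sigma^2)},\qquad \lambda=\frac{\alpha(\alpha-1)\Delta^2}{2\sigma^2}.$$

Composition and post-processing give $\Gamma_\alpha\le1$. If $T$ grows while $\alpha$ and the budget $T\Delta^2/\sigma^2$ stay fixed, then $\lambda\to0$.

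### B. Preliminaries

**Definition 2 (Sketches).** A sketch is *symmetric* if the law of $P$ is invariant under conjugation by signed permutation matrices. Its *rate* is $q=\mathbb E[\operatorname{rank}P]/d$, and symmetry gives $\mathbb EP=qI$. A *standard family* consists of one symmetric sketch for each $d$, such that $R$ has independent columns and the rates converge to a limit in $(0,1)$.

**Example 1.** Gaussian matrices, Rademacher matrices, and the Count-Sketch of [1] with fully random hashes have i.i.d. sign-symmetric columns. They are therefore symmetric, with $q\le k/d$ when $R$ has $k$ rows. The *sparsifier*, a diagonal matrix with i.i.d. Bernoulli$(q)$ entries, is also symmetric and has independent columns.

For $\beta^2+q<1$, define
$$\gamma(\beta,q)=\frac{q(1-\beta^2)}{(1-\beta\sqrt{1-q})^2},\qquad \Psi(\beta,q)=\frac{q}{q+(\sqrt{1-q}-\beta)^2}.$$
For $\beta^2+q\ge1$, set both equal to $1$. Both functions are continuous. Below the threshold, with $r=\sqrt{1-q}$,
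$$1-\gamma=\Big(\frac{r-\beta}{1-\beta r}\Big)^2.\tag{1}$$

## III. Privacy Loss as a Projection

Let $u_t=(g_t-g_t')/\Delta$. Then $\|u_t\|\le1$, and $u_t$ is *predictable*, meaning that it is determined before $R_t$ is drawn. Define the random subspace
$$\mathcal V=\Big\{v\in(\mathbb R^d)^T:\ v_t=\sum_{s\ge t}\beta^{s-t}a_s\ \text{ with }a_s\in\operatorname{range}P_s\Big\},$$
and let $\Lambda(u)$ be the squared norm of the projection of $u$ onto $\mathcal V$. The next lemma uses the triangular orthogonalization of [9].

**Lemma 1.** *We have $D_1(\mathsf V\|\mathsf V')=\frac{\Delta^2}{2\sigma^2}\mathbb E\Lambda(u)$ and, for $\alpha>1$,*
$$D_\alpha(\mathsf V\|\mathsf V')=\frac1{\alpha-1}\log\mathbb Ee^{\lambda\Lambda(u)}.$$
*The expectation refers to the run in which the client uses $\alpha g_t+(1-\alpha)g_t'$. Moreover, whenever $z_0=0$ and $P_tz_t=0$ for all $t$,*
$$\Lambda(u)\le\sum_t\|u_t+\beta z_{t-1}-z_t\|^2.\tag{2}$$

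*Proof.* Condition on the coins and all sketches. The first $t$ messages are equivalent to the projection of $g+n$ onto the subspace $\mathcal V_t\subseteq\mathcal V$ defined by $a_s=0$ for $s>t$. Let the rows of $O_t$ be an orthonormal basis of $\mathcal V_t\cap\mathcal V_{t-1}^\perp$, and replace the messages by $Y_t=O_t(g+n)$.

The vectors $O_tn$ are independent with law $\mathcal N(0,\sigma^2I)$. Since $O_t$ involves only rounds up to $t$, both $O_tg$ and $O_tg'$ are functions of $Y_1,\dots,Y_{t-1}$. The densities $f,f'$ of the two views are thus products of Gaussian densities. The chain rule gives the claim for $\alpha=1$. For $\alpha>1$, completing squares gives
$$f^\alpha f'^{\,1-\alpha}=\tilde f\,\exp\Big(\lambda\sum_t\|O_tu\|^2\Big)=\tilde f\,e^{\lambda\Lambda(u)},$$
where $\tilde f$ is the density of the stated run. Integrating proves the formula.

Finally, every $v\in\mathcal V$ satisfies $\sum_t\langle z_t-\beta z_{t-1},v_t\rangle=\sum_t\langle z_t,a_t\rangle=0$, which implies (2). ∎

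The vector $z_t$ postpones the part of the difference that the current sketch misses, much as shifts do in amplification by iteration [11]. We account for postponed loss with a storage function, in the sense of [12]. Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $R_t$.

**Lemma 2.** *Let $\ell_t,S_t\ge0$ be adapted, with $S_0=0$. Suppose that $\ell_t+S_t=A_t+X_t$, where $A_t$ is predictable, $0\le X_t\le K$, and*
$$A_t+\varphi(\lambda K)\,\mathbb E_tX_t\le S_{t-1}+G .$$
*Then $\mathbb E\sum_t\ell_t\le GT$ and $\mathbb E\exp(\lambda\sum_t\ell_t)\le e^{\lambda GT}$.*

*Proof.* The first claim follows by telescoping, since $\varphi\ge1$. Convexity gives $e^{\lambda X_t}\le1+\lambda\varphi(\lambda K)X_t$. Hence $\exp\big(\lambda(\sum_{s\le t}\ell_s+S_t-Gt)\big)$ is a supermartingale, which gives the second. ∎

## IV. The Leakage of Sketched Momentum

### A. Amplification by JL Compression

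**Proposition 1.** *For every symmetric sketch of rate $q$, all $d,T,\alpha$, and every integer $L\ge1$,*
$$\Gamma_\alpha\le\Psi\Big(\beta^L,\ Lq\,\varphi\big(\lambda L/(1-\beta^L)^2\big)\Big).$$

*Proof.* First let $L=1$. This case uses only $\mathbb E_tP_t\preceq qI$. Put $K=(1-\beta)^{-2}$ and $\bar q=q\varphi(\lambda K)$. We may assume $\beta^2+\bar q<1$, because $\Lambda(u)\le T$ always holds. Let
$$r=\sqrt{1-\bar q},\qquad c=\frac{\beta\bar q}{r-\beta},\qquad \Psi=\Psi(\beta,\bar q).$$
Substitution shows that $1/\Psi+\beta^2/c=(1+c)/(c+\bar q)$.

Define $y_t=u_t+\beta z_{t-1}$ and $z_t=P_t^\perp y_t/(1+c)$. Then $y_t$ is predictable and $\|y_t\|^2\le K$. With $\ell_t=\|y_t-z_t\|^2$ and $S_t=c\|z_t\|^2$,
$$\ell_t+S_t=\frac{c\|y_t\|^2}{1+c}+\frac{\|P_ty_t\|^2}{1+c}.$$
Take these two terms as $A_t$ and $X_t$. By Cauchy–Schwarz,
$$A_t+\varphi(\lambda K)\mathbb E_tX_t\le\frac{c+\bar q}{1+c}\|u_t+\beta z_{t-1}\|^2\le\Psi\|u_t\|^2+c\|z_{t-1}\|^2 .$$
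Lemma 2 and (2) give $\mathbb E\Lambda\le\Psi T$ and $\mathbb Ee^{\lambda\Lambda}\le e^{\lambda\Psi T}$.

For general $L$, draw extra sketches beyond round $T$. Let $W_t$ project onto the sum of the ranges of $P_t,\dots,P_{t+L-1}$. By symmetry, $\mathbb EW_t$ is a multiple of $I$, and taking traces gives $\mathbb EW_t\preceq LqI$. Every $v\in\mathcal V$, extended by zero after round $T$, satisfies
$$v_t-\beta^Lv_{t+L}\in\operatorname{range}W_t .$$
Thus $\mathcal V\subseteq\bigoplus_{i=1}^L\mathcal V^{(i)}$, where $\mathcal V^{(i)}$ is the analogous space on the rounds $t\equiv i \pmod L$, with momentum $\beta^L$ and projectors $W_t$. Consequently $\Lambda\le\sum_i\Lambda^{(i)}$.

Within one residue class, $W_t$ is independent of $u_t$ and of all earlier inputs and projectors. The first case therefore applies to each class, with parameters $(\beta^L,Lq,\lambda L)$. For $\alpha=1$ we add the resulting bounds. For $\alpha>1$ we use Hölder's inequality,
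$$\mathbb Ee^{\lambda\Lambda}\le\prod_i\big(\mathbb Ee^{\lambda L\Lambda^{(i)}}\big)^{1/L}.$$
Lemma 1 concludes the proof. ∎

Two sketches admit a finer analysis.

**Proposition 2.** *For all $d,T,\alpha$, we have $\Gamma_\alpha\le\gamma\big(\beta,q'\varphi(\lambda M)\big)$ in the following cases:*

1. *the sparsifier, with $q'=q$;*
2. *the $k\times d$ Gaussian sketch with $q=k/d<1-\beta^2$, where $\dfrac1{q'}=\dfrac1q-\dfrac{\beta^2}{1-\beta^2}$.*

*Proof.* See Appendix A. ∎

### B. A Matching Attack

The attack removes from $u_t$ the part that was just sketched and rescales the rest:
$$u_{t+1}=P_t^\perp u_t/\sqrt{1-q}.$$
When $\beta=\sqrt{1-q}$, this gives $u_t-\beta u_{t+1}\in\operatorname{range}P_t$. Up to boundary terms, $u$ then lies in $\mathcal V$, and compression hides nothing. The threshold has the same form as the critical arrival probability for Kalman filtering with lost observations [13], with $1/\beta$ as the unstable pole.

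For independent copies $P,P'$ of the projector, define
$$\nu=\liminf_{d\to\infty}\frac1d\,\mathbb E\|PP'P^\perp\|_F^2=\liminf_{d\to\infty}\frac1{2d}\,\mathbb E\|PP'-P'P\|_F^2 .$$

**Proposition 3.** *For a standard family of limiting rate $q$, let $\gamma=\gamma(\beta,q)$. Uniformly in $\alpha$ and $\sigma$,*
$$\liminf_{d,T\to\infty}\Gamma_\alpha\ \ge\ \gamma\Big(1+\frac{\beta^2(1-\gamma)\,\nu}{q(1-q)^2}\Big).$$

*Proof.* See Appendix B. ∎

### C. Theoretical Guarantees

**Theorem 1.** *Fix $\beta$ and a standard family of limiting rate $q$, and let $\gamma=\gamma(\beta,q)$. Let $\Gamma$ be any limit point of $\Gamma_\alpha$ as $d,T\to\infty$ and $\lambda\to0$.*

1. ***Threshold:*** *$\Gamma=1$ if and only if $\beta^2+q\ge1$.*
2. ***All standard sketches:*** *$\gamma\le\Gamma\le2\gamma$.*
3. ***Optimal sketch:*** *the sparsifier has $\Gamma=\gamma$. Below the threshold, $\Gamma=\gamma$ is possible only if $\nu=0$.*
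4. ***Gaussian JL transform:*** *below the threshold, with $q'$ as in Proposition 2,*
$$\gamma<\gamma\big(1+q\beta^2(1-\gamma)\big)\le\Gamma\le\gamma(\beta,q').$$
*In particular, $\Gamma\sim qM$ as $q\to0$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Run RobAJoL with constant momentum $\beta$ and a fresh symmetric sketch of rate $q$ in every round. Let minibatches of size $\varrho$ be drawn without replacement from $\rho>\varrho$ records, and put $p=\varrho/\rho$. Let $0<\epsilon\le1$, $0<\delta<1$ and $\ell=\log(5/\delta)$. The view of the federator and all other clients is $(\epsilon,\delta)$-DP provided that*
$$\sigma^2\ge\Big(\frac{2C}{\varrho}\Big)^2\left[5\log\frac{10T}{\delta}+\frac{300\,p^2\,\ell\,\big(\gamma(\beta,q)\,T+M\ell\big)}{\epsilon^2}\right].$$

*Proof.* See Appendix D. ∎

In [1, Theorem 1], the bracket is of order $1+p^2T\log(1/\delta)/\epsilon^2$. Theorem 2 multiplies the term linear in $T$ by $\gamma$, so the gains from sampling and sketching combine. We have not optimized its constants.

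**Remark 1 (A trade-off).** The DP noise in the normalized momentum has stationary variance $\sigma^2/M$ per coordinate. At a fixed privacy budget, $\sigma^2$ scales with $\Gamma\asymp\min\{1,qM\}$. The variance therefore scales as $\min\{1/M,q\}$. A client obtains the better of the two reductions offered by momentum and compression, and not their product.

**Remark 2 (Adaptivity causes the threshold).** Suppose that $u$ is fixed in advance. In (2), take $z_t=\frac{\theta}{1-q}P_t^\perp\sum_{s\le t}\beta^{t-s}u_s$. Splitting each term into mean and variance gives
$$\frac{\mathbb E\Lambda}{T}\le(1-\theta)^2+\theta^2\,\frac{q(1+\beta^2)}{(1-q)(1-\beta)^2}.$$
For every $\beta,q<1$, this is below one when $\theta>0$ is small.

**Remark 3 (Freshness is necessary).** Suppose that the sketches are nonzero and known in advance, as with a fixed matrix. The adversary can pick a unit vector $u_T\in\operatorname{range}P_T$ and then, going backward, unit vectors $u_t\in\beta u_{t+1}+\operatorname{range}P_t$. This gives $u\in\mathcal V$, so there is no amplification.

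## V. Numerical Results

The table evaluates the bounds on $\Gamma$ at $\beta=0.9$, the value used in the experiments of [1]. The critical compression rate is $1/q\approx5.26$. Lower bounds are rounded down and upper bounds up. The Gaussian column takes the better of Propositions 1 and 2.

| $1/q$ | Lower bound $\gamma$ | Gaussian, upper bound | Count-Sketch, upper bound |
|---|---|---|---|
| 5 | 1 | 1 | 1 |
| 10 | 0.889 | 0.963 | 0.963 ($L=3$) |
| 30 | 0.477 | 0.534 | 0.596 ($L=8$) |
| 100 | 0.173 | 0.181 | 0.218 ($L=11$) |
| 2000 | 0.00945 | 0.00948 | 0.0117 ($L=12$) |

Without momentum, tenfold compression would remove 90% of the privacy loss. Here it removes less than 12%.

## VI. Conclusion

A fresh public sketch of a noisy momentum amplifies privacy exactly when $\beta^2+q<1$. The best factor among standard sketches is $\gamma(\beta,q)$, and all of them achieve it within a factor of two. Our lower bounds are asymptotic in the dimension and concern full batches. The exact factor of a given JL transform below the threshold remains open.

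## Appendix

### A. Proof of Proposition 2

*1) A recursion for $\Lambda$.* Fix the sketches and a deterministic $u$, and take unit noise. By Lemma 1, $\Lambda(u)/2$ is the Kullback–Leibler divergence between the messages under inputs $u$ and $0$. Given the earlier messages, $x_t$ is Gaussian under both inputs. Let $\Sigma_t$ be the common covariance and $\Sigma_t^{1/2}f_t$ the difference of the means.

Let $Q_t$ project onto $\Sigma_t^{1/2}\operatorname{range}P_t$, and put $H_t=\beta\Sigma_t^{1/2}Q_t^\perp$ and $h_t=Q_t^\perp f_t$. Starting from $H_0=0$ and $h_0=0$, Gaussian conditioning and the chain rule give
$$\Sigma_t=I+H_{t-1}H_{t-1}^\top,\qquad \Sigma_t^{1/2}f_t=u_t+H_{t-1}h_{t-1},\qquad \Lambda(u)=\sum_t\|Q_tf_t\|^2 .$$
These identities are algebraic, so they also hold pathwise for adaptive $u$. In that case $\Sigma_t$ and $f_t$ are predictable. By induction, $\Sigma_t\preceq s_tI$, where $s_t=\sum_{j=0}^{t-1}\beta^{2j}$. Hence $H_tH_t^\top\preceq\frac{\beta^2}{1-\beta^2}I$.

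Let $a>0$ and $0<b\le1$ satisfy $(1-\beta^2)/a+\beta^2/b=1$. The last bound implies $I/a+H_{t-1}H_{t-1}^\top/b\preceq\Sigma_t$. By Cauchy–Schwarz, every $w$ satisfies
$$\langle w,u_t+H_{t-1}h_{t-1}\rangle^2\le(w^\top\Sigma_tw)\big(a\|u_t\|^2+b\|h_{t-1}\|^2\big).$$
Therefore
$$\|f_t\|^2\le a+b\|h_{t-1}\|^2.\tag{3}$$
Choosing $(a,b)=(1+\beta,\beta)$ shows inductively that $\|f_t\|^2\le M$.

*2) The storage function.* Suppose that $\mathbb E_tQ_t\preceq q'I$, and put $\bar q=q'\varphi(\lambda M)$. We may assume $\beta^2+\bar q<1$. Set
$$r=\sqrt{1-\bar q},\qquad a=\frac{1-\beta^2}{1-\beta r},\qquad b=\frac\beta r,\qquad m=\frac{\bar q}{1-\beta r},\qquad\theta=mb .$$
Then $(a,b)$ is admissible in (3), $\theta<1$, and $\theta+(1-\theta)\bar q=m$. Take
$$\ell_t=\|Q_tf_t\|^2,\qquad S_t=\theta\|h_t\|^2,\qquad A_t=\theta\|f_t\|^2,\qquad X_t=(1-\theta)\ell_t\le M.$$
By (3),
$$A_t+\varphi(\lambda M)\mathbb E_tX_t\le m\|f_t\|^2\le ma+S_{t-1}.$$
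Since $ma=\gamma(\beta,\bar q)$, Lemmas 1 and 2 give the claimed bound.

*3) The value of $q'$.* For the sparsifier, $\Sigma_t$ is diagonal. Thus $Q_t=P_t$ and $q'=q$.

For the Gaussian sketch, rotational invariance lets us assume $\Sigma_t=\operatorname{diag}(\tau_1,\dots,\tau_d)$ with $\tau_1$ largest. By sign symmetry, $\mathbb E_tQ_t$ is diagonal. Its entries are $\tau_i\partial_iF$, where
$$F(\tau)=\mathbb E\log\det\big(R\operatorname{diag}(\tau)R^\top\big).$$
The function $F$ is symmetric and concave, so $\partial_1F\le\partial_iF$. By the Cauchy–Binet formula, it is convex in $(\log\tau_i)_i$, so $\tau_i\partial_iF\le\tau_1\partial_1F$. Since $\sum_i\tau_i\partial_iF=k$, we obtain
$$\mathbb E_tQ_t\preceq\frac{ks_t}{\operatorname{tr}\Sigma_t}I .$$
The deficit $J_t=ds_t-\operatorname{tr}\Sigma_t$ satisfies $J_1=0$ and $J_{t+1}\le\beta^2(J_t+ks_t)$. Hence $J_t\le ks_t\beta^2/(1-\beta^2)$, which gives $ks_t/\operatorname{tr}\Sigma_t\le q'$. ∎

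### B. Proof of Proposition 3

Our attacks use only the coins and the sketches. By Lemma 1 and Jensen's inequality, each one certifies $\Gamma_\alpha\ge\mathbb E\Lambda(u)/T$ for all $\alpha$ and $\sigma$. In the constructions, $q$ and $\nu$ denote the values in dimension $d$.

*1) Reduction to one block.* Consider $B$ consecutive rounds, relabeled $1,\dots,B$, with zero input elsewhere. Let $\xi$ be uniform on the unit sphere. We will construct $u_t=U_t\xi$ with $\mathbb E\|u_t\|^2=1$, where $U_t$ is a polynomial in $P_1,\dots,P_{t-1}$ whose degree and coefficients are bounded independently of $d$.

Fix $B$. Given the sketches, $\|u_t\|^2$ has mean $\operatorname{tr}(U_t^\top U_t)/d$ and variance $O(1/d)$. Replacing one column of $R_s$ changes $P_s$ by a matrix of rank at most two, and hence changes this mean by $O(1/d)$. The Efron–Stein inequality over the $Bd$ independent columns then gives $\operatorname{Var}\|u_t\|^2=O(1/d)$. Clipping $u_t$ to the unit ball therefore changes it by $o(1)$ in $L^2$. Since $\sqrt\Lambda$ is 1-Lipschitz, $\mathbb E\Lambda$ changes by $o(1)$.

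Run the clipped attack on $\lfloor T/B\rfloor$ disjoint blocks, with independent vectors $\xi$. Each block's input is odd in its own $\xi$, so the cross terms in the quadratic form $\Lambda$ have mean zero. It thus suffices to bound $\mathbb E\Lambda/B$ for one unclipped block, wherever it is placed. We then let $d,T\to\infty$, followed by $B\to\infty$.

Choose $a_s\in\operatorname{range}P_s$ inside the block and $a_s=0$ outside it, and let $v\in\mathcal V$ be the corresponding vector. Cauchy–Schwarz gives the first inequality below, and extending $v$ to the infinite past gives the second:
$$\mathbb E\Lambda\ge\frac{(\mathbb E\langle u,v\rangle)^2}{\mathbb E\|v\|^2},\qquad \|v\|^2\le\frac1{1-\beta^2}\sum_{s,j}\beta^{|s-j|}\langle a_s,a_j\rangle.\tag{4}$$

*2) Limiting rate above the threshold.* For large $d$, choose $c\ge0$ with $qc^2+(1-q)/\beta^2=1$. Set
$$u_1=\xi,\qquad u_{t+1}=\beta^{-1}P_t^\perp u_t+cP_tu_t,\qquad a_t=u_t-\beta u_{t+1}=(1-\beta c)P_tu_t ,$$
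where $u_{B+1}$ is auxiliary. Then $\mathbb E\|u_t\|^2=1$. By telescoping, $v_t=u_t-\beta^{B+1-t}u_{B+1}$ inside the block, and $v_t=\beta^{1-t}u_1-\beta^{B+1-t}u_{B+1}$ before it. Hence
$$\mathbb E\Lambda\ge B-\mathbb E\|u-v\|^2\ge B-\frac4{1-\beta^2}.$$
This proves the claim, because $\gamma=1$ here.

*3) Limiting rate at or below the threshold.* Put $r=\sqrt{1-q}$ and
$$u_1=\xi,\qquad u_{t+1}=\frac{P_t^\perp u_t}{r},\qquad \zeta_t=\frac{P_tu_t}{\sqrt q},\qquad\chi_t=P_tP_{t+1}u_{t+1}.$$
Again $\mathbb E\|u_t\|^2=1$. Write $[x,y]=\mathbb E\langle x,y\rangle$. If $x$ is determined before $R_t$ is drawn, then
$$[x,\zeta_t]=\sqrt q\,[x,u_t],\qquad[x,u_{t+1}]=r[x,u_t],\qquad[x,\chi_{t-1}]=0 .$$
The last identity uses $P_{t-1}u_t=0$. By symmetry, $\mathbb Eu_su_s^\top=I/d$, so $[\chi_s,\chi_s]=\nu/r^2=:\kappa$. Together with $\langle\zeta_s,u_{s+1}\rangle=0$, these rules give the following.

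- The $\zeta_s$ are orthonormal and the $\chi_s$ are orthogonal for $[\cdot,\cdot]$.
- For $t\le s$, we have $[u_t,\zeta_s]=\sqrt q\,r^{s-t}$ and $[u_t,\chi_s]=[\zeta_t,\chi_s]=0$.
- We have $[\zeta_{s+1},\chi_s]=\kappa/\sqrt q$.
- Since $ru_{s+2}=u_{s+1}-\sqrt q\,\zeta_{s+1}$, we have $[\zeta_j,\chi_s]=-\sqrt q\,r^{j-s-3}\kappa$ for $j\ge s+2$.

Summing the geometric series,
$$\sum_{j>s}\beta^{j-s}[\zeta_j,\chi_s]=\omega\kappa,\qquad\text{where }\ \omega=\frac{\beta(r-\beta)}{\sqrt q\,r\,(1-\beta r)}.$$
Take $a_s=\zeta_s-\omega\chi_s$ for $s<B$, and $a_B=\zeta_B$. With errors bounded uniformly in $B$ and large $d$,
$$\mathbb E\langle u,v\rangle=\frac{B\sqrt q}{1-\beta r}+O(1),\qquad\mathbb E\|v\|^2\le\frac{B(1-\omega^2\kappa)}{1-\beta^2}+O(1).$$
By (4), the limiting value of $\mathbb E\Lambda/B$ is at least $\gamma/(1-\omega^2\kappa)\ge\gamma(1+\omega^2\kappa)$. By (1), in the limit $\omega^2\kappa=\beta^2(1-\gamma)\nu/(q(1-q)^2)$. ∎

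**Remark 4 (Realization by a loss function).** For Count-Sketch, these attacks require no misbehavior. Fix the coins so that $\mathbb E\Lambda$ is at least its average. Let all other clients be honest with a constant gradient $g$ of norm at most $C$. Use the coordinate-wise median and start at $w_1=0$.

As the number of clients grows, the model $w_t$ converges in probability to $-\sum_{s<t}\eta_s(1-\beta^s)R_s^\top R_sg$. For generic $g$ and learning rates $\eta_s$, these finitely many points are distinct for distinct histories $(R_s^\top R_s)_{s<t}$. Give the two differing records smooth losses with gradients $\pm Cu_t$ near the corresponding points, and give the client's other records zero loss. The messages then converge in total variation to those of the attack, and $D_\alpha$ is lower semicontinuous. This construction does not control the number of clients or the smoothness constant.

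### C. Proof of Theorem 1

Part 1 follows from Proposition 3 and from Proposition 1 with $L=1$. Part 3 follows from Propositions 2 and 3.

*Part 2.* The lower bound follows from Proposition 3. For the upper bound, we first find $L$ with $L/(1-\beta^L)^2\le\frac43M$. Write $\beta=e^{-h}$. If $h>1$, then $L=1$ works. Otherwise, choose $L$ with $Lh\in[0.8,1.8]$. The function $x/(1-e^{-x})^2$ decreases and then increases, and it is below $8/3$ at both endpoints. Since $M=\coth(h/2)\ge2/h$, this $L$ works.

As $\Psi(b,q)\le q/(1-b)^2$, Proposition 1 gives the first inequality in
$$\Gamma_\alpha\le\varphi\big(\tfrac43\lambda M\big)\min\big\{1,\tfrac43qM\big\}\le2\gamma\,\varphi\big(\tfrac43\lambda M\big).\tag{5}$$
The second is trivial at or above the threshold. Below it, put $r=\sqrt{1-q}$ and $y=M\frac{1-r}{1+r}<1$. Then $\gamma=4y/(1+y)^2$ and $qM\le4y$. The ratio $\min\{1,16y/3\}/\gamma$ is largest at $y=3/16$, where it equals $\frac43(19/16)^2<2$. Letting $\lambda\to0$ in (5) proves Part 2.

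*Part 4.* By Propositions 2 and 3, it suffices to show that $\nu=q^2(1-q)^2$. Fix $P$ and a unit vector $x\in\ker P$. The component of $P'x$ orthogonal to $x$ has squared norm $\|P'x\|^2-\|P'x\|^4$, which tends to $q(1-q)$ in probability. Given its norm, its direction is uniform in $x^\perp$. Hence $\mathbb E\|PP'x\|^2\to q^2(1-q)$. Summing over an orthonormal basis of $\ker P$ and dividing by $d$ gives the claim. ∎

### D. Proof of Theorem 2

Let $\Delta=2C/\varrho$. In each round, choose $\varrho-1$ records and one further spare record uniformly among those common to both datasets, and reveal them. Complete the minibatch with the differing record with probability $p$, and with the spare otherwise. This produces a uniform minibatch.

The two averaged gradients are then $\bar g+Bc$ and $\bar g+Bc'$, where $B\sim\mathrm{Bernoulli}(p)$. The vectors $\bar g,c,c'$ are known to the adversary, and $\|c\|,\|c'\|,\|c-c'\|\le\Delta$.

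Split the noise variance as $\sigma_1^2+\sigma_2^2$, where
$$\sigma_1=\Delta(Z+1),\qquad Z=\sqrt{2\log(10T/\delta)}.$$
Since $\sigma_1^2\le5\Delta^2\log(10T/\delta)$, the hypothesis leaves $\sigma_2^2\ge300p^2\Delta^2\ell(\gamma T+M\ell)/\epsilon^2$.

*1) The first part of the noise absorbs the sampling.* Let $n\sim\mathcal N(0,\sigma_1^2I)$. For $c\neq0$, put $m=\|c\|/\sigma_1$ and $z=\langle n,c\rangle/(\sigma_1\|c\|)$. With $\Phi$ the standard normal distribution function, define $\pi\in(0,1)$ by the quantile coupling
$$(1-p)\Phi(z+m\pi)+p\,\Phi(z+m\pi-m)=\Phi(z).$$
For $c=0$, set $\pi=p$. Then $n+\pi c$ has the same law as $n+Bc$. By the mean value theorem,
$$\frac{\pi(1-p)}{p(1-\pi)}=e^{(z_1^2-z_2^2)/2}$$
for some $z_1\in[z,z+m\pi]$ and $z_2\in[z+m\pi-m,z]$. The ratio $\pi/p$ lies between $1$ and this odds ratio. Hence $|\log(\pi/p)|\le m(|z|+m/2)$, which is at most $1$ when $|z|\le Z$.

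Define $\pi'$ from $c'$ and the same $n$. Truncate both $\pi$ and $\pi'$ to $[p/e,ep]$. Over $T$ rounds, this changes each run with probability at most $2Te^{-Z^2/2}=\delta/5$.

Now treat $n$ as a coin of the adversary. The inputs $\bar g+n+\pi c$ and $\bar g+n+\pi'c'$ are predictable, and they differ by at most $(2e-1)p\Delta\le5p\Delta$. The truncated runs are therefore an instance of Section II, with sensitivity $5p\Delta$ and noise $\sigma_2$.

*2) The second part is amplified by the sketch.* Put $\mu=5p\Delta/\sigma_2$ and $\alpha=1+2\ell/\epsilon\le3\ell/\epsilon$. Then
$$\mu^2\le\frac{\epsilon^2}{12\,\ell\,(\gamma T+M\ell)},$$
so $\lambda=\alpha(\alpha-1)\mu^2/2$ satisfies $\frac43\lambda M\le1$. Inequality (5), which holds for all $d$ and $T$, gives $\Gamma_\alpha\le4\gamma$. Thus, in both directions,
$$D_\alpha\le2\alpha\mu^2\gamma T\le\epsilon/2 .$$
By [14], a bound $D_\alpha\le\epsilon_0$ implies $\big(\epsilon_0+\frac{\log(1/\delta_0)}{\alpha-1},\delta_0\big)$-DP. The truncated runs therefore satisfy $(\epsilon,\delta/5)$-DP. Undoing the truncation adds at most $(1+e^\epsilon)\delta/5\le4\delta/5$ to the second parameter. ∎
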